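# A Short Convergence Proof for an Ergodic Method for Convex Optimization over the Fixed Point Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Iiduka's theorem on an ergodic method for minimizing a convex function over the fixed point set of a nonexpansive mapping in a Hilbert space. The theorem asserts that weighted means of the iterates converge weakly to a solution. As in the original result, a solution is assumed to exist, the step sizes are nonincreasing and not summable, and the objective values of the iterates are eventually no smaller than the optimal value. The proof rests on one inequality and uses neither metric projections nor variational inequalities. It also needs less than the original: the objective function only has to be convex and continuous, and the lengths of the subgradient steps square summable.

**Key words:** *convex optimization problem, nonexpansive mapping, fixed point, ergodic algorithm, subgradient, weak convergence*

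**Mathematics Subject Classification:** *47H09, 47J25, 90C25*

## 1 Introduction

This paper concerns the following problem. Let $H$ be a real Hilbert space, let $f\colon H\to\mathbb{R}$ be convex and continuous, and let $T\colon H\to H$ be nonexpansive with fixed point set $\mathrm{Fix}(T)$. We wish to

$$\text{find a point in } S:=\operatorname*{argmin}_{x\in \mathrm{Fix}(T)} f(x). \tag{1.1}$$

We suppose that $S\neq\emptyset$ and denote the optimal value by $f^*$. This formulation is useful when $T$ is easy to evaluate but the projection onto $\mathrm{Fix}(T)$ is not. Yamada's hybrid steepest descent method [12] solves (1.1) when $\nabla f$ is strongly monotone and Lipschitz continuous. Censor, Zaknoon and Zaslavski [5] analyze a subgradient variant, assuming in particular that $T(H)$ is relatively compact and that all orbits of $T$ converge.

For a general nonexpansive mapping the orbits need not converge, and it is natural to average them. Baillon [1] proved that their Cesàro means converge weakly if a fixed point exists. Bruck [4] obtained an ergodic theorem for projected subgradient steps and, more generally, for monotone variational inequalities. Iiduka [7] combined the schemes of [4] and [12] into the iteration $x_{n+1}=T(x_n-\lambda_n\nabla f(x_n))$; see [8] for a related method in power control. The main result of [7], Theorem 3.2 there, states that the $\lambda_n$-weighted means of $(x_n)$ converge weakly to a point of $S$. It assumes that $f$ is Fréchet differentiable with hemicontinuous gradient, that $(\nabla f(x_n))$ is bounded, that $(\lambda_n)$ is nonincreasing and square summable but not summable, and that $f(x_n)\ge f^*$ for all large $n$.

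The proof in [7], the only one we know of, has four steps. A weak cluster point $z$ of the means is first shown to be a fixed point, by treating the gradient step as a perturbation and averaging out the error. A second estimate and Minty's reformulation of a variational inequality show that $z$ is optimal. Next, the projections of the iterates onto an auxiliary convex set are shown to form a Cauchy sequence. Finally, $z$ is identified with their limit. The last two steps can be replaced by the ergodic form of Opial's lemma [9], due to Brézis and Browder [3] and Passty [10], but this leaves the first two unchanged.

Our goal is to simplify the whole argument, and the main idea is to reverse the first two steps. The bound $f(z)\le f^*$ follows from a single summation, before $z$ is known to be feasible. Once it is available, we have $f(z)\le f(x_n)$ for all large $n$. The gradient step then cannot increase the squared distance to $z$, except by a summable amount that we absorb into that distance. No perturbation term is left, and feasibility and uniqueness of $z$ follow as they do for an orbit of $T$. All three facts come from one inequality, (3.2) below. The individual devices are classical and are credited in Remark 3.4.

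Section 2 recalls the basic facts that we use and proves a lemma on weighted means. Section 3 contains the method (Algorithm 3.1) and its convergence analysis (Theorem 3.2). Section 4 gives examples.

## 2 Preliminaries

### 2.1 Convexity and Nonexpansivity

The *subdifferential* of a convex function $h\colon H\to\mathbb{R}$ at $x\in H$ is

$$\partial h(x):=\{p\in H\colon h(x)+\langle y-x,p\rangle\le h(y)\text{ for all }y\in H\}.$$

It is nonempty if $h$ is continuous, and it equals $\{\nabla h(x)\}$ if $h$ is Fréchet differentiable [2]. A mapping $T\colon H\to H$ is *nonexpansive* if $\|T(x)-T(y)\|\le\|x-y\|$ for all $x,y\in H$.

### 2.2 Weak Cluster Points of Weighted Means

A *weak cluster point* of a sequence is the weak limit of a subsequence. A bounded sequence in $H$ has a weak cluster point, and it converges weakly if it has only one [2].

**Lemma 2.1.** *Let $(x_n)\subset H$ and $(\lambda_n)\subset(0,\infty)$, with $\Lambda_n:=\sum_{k=1}^n\lambda_k\to\infty$. Let $z$ be a weak cluster point of the means $z_n:=\Lambda_n^{-1}\sum_{k=1}^n\lambda_kx_k$. If $h\colon H\to\mathbb{R}$ is convex and continuous and $B:=\sup_n\sum_{k=1}^n\lambda_kh(x_k)<\infty$, then $h(z)\le0$.*

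*Proof.* Take $p\in\partial h(z)$. Averaging the inequalities $h(z)+\langle x_k-z,p\rangle\le h(x_k)$ gives $h(z)+\langle z_n-z,p\rangle\le B/\Lambda_n$. Let $n\to\infty$ along a subsequence on which $z_n$ converges weakly to $z$. □

## 3 The Ergodic Method and Its Convergence Analysis

Our standing assumptions are the following:

(A1) $f\colon H\to\mathbb{R}$ is convex and continuous;

(A2) $T\colon H\to H$ is nonexpansive;

(A3) the solution set $S$ of (1.1) is nonempty.

For differentiable $f$, the following is the algorithm of [7].

**Algorithm 3.1.**

Step 0. Take any $x_1\in H$ and set $n:=1$.

Step 1. Select $\lambda_n>0$ and $g_n\in\partial f(x_n)$, and put

$$x_{n+1}:=T(x_n-\lambda_ng_n),\qquad z_n^{(k)}:=\frac{\sum_{i=k}^n\lambda_ix_i}{\sum_{i=k}^n\lambda_i}\quad(1\le k\le n). \tag{3.1}$$

Increase $n$ by one and repeat Step 1.

The next theorem contains [7, Theorem 3.2]; see Remark 3.3.

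**Theorem 3.2.** *Let* (A1)–(A3) *hold. In* Algorithm 3.1, *suppose that for some $n_0\in\mathbb{N}$ we have $f(x_n)\ge f^*$ for all $n\ge n_0$, and that*

$$\text{(i) }\lambda_{n+1}\le\lambda_n\ \ (n\in\mathbb{N}),\qquad\text{(ii) }\sum_{n=1}^\infty\lambda_n=\infty,\qquad\text{(iii) }\sum_{n=1}^\infty\lambda_n^2\|g_n\|^2<\infty.$$

*Then:*

(a) *the sequences $(x_n)_{n\in\mathbb{N}}$ and $(z_n^{(n_0)})_{n\ge n_0}$ are bounded;*

(b) $\|x_{n+1}-T(x_n)\|\to0$;

(c) *$(z_n^{(n_0)})_{n\ge n_0}$ converges weakly to a point of $S$.*

*Proof.* After discarding the first $n_0-1$ iterates, we may assume that $n_0=1$. Write $z_n:=z_n^{(1)}$, fix $u\in S$, and use (iii) to define

$$d_n(y):=\|x_n-y\|^2+\sum_{k=n}^\infty\lambda_k^2\|g_k\|^2\qquad(y\in H).$$

Since $T$ is nonexpansive and $g_n\in\partial f(x_n)$, every $y\in H$ satisfies

$$\|x_{n+1}-T(y)\|^2\le\|x_n-y-\lambda_ng_n\|^2\le\|x_n-y\|^2-2\lambda_n\bigl(f(x_n)-f(y)\bigr)+\lambda_n^2\|g_n\|^2,$$

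that is,

$$d_{n+1}(T(y))\le d_n(y)-2\lambda_n\bigl(f(x_n)-f(y)\bigr). \tag{3.2}$$

As $f(x_n)\ge f^*$, it follows that

$$d_{n+1}(T(y))\le d_n(y)\quad\text{whenever } f(y)\le f^*. \tag{3.3}$$

(a) By (3.3), $\|x_n-u\|^2\le d_n(u)\le d_1(u)$. Hence the iterates, and therefore their means, lie in a ball.

(b) We have $\|x_{n+1}-T(x_n)\|\le\lambda_n\|g_n\|$, which tends to $0$ by (iii).

(c) Let $z$ be a weak cluster point of $(z_n)$. By (a), it suffices to show that $z\in S$ and that there is no other weak cluster point. For $w\in H$, the function $h_w(x):=\|x-w\|^2-\|x-z\|^2$ is continuous and affine, with

$$h_w(x_k)=d_k(w)-d_k(z)\quad\text{and}\quad h_w(z)=\|z-w\|^2.$$

We apply Lemma 2.1 three times, as (ii) permits.

(I) Proof of $f(z)\le f^*$.

Summing (3.2) with $y=u$ gives $2\sum_{k=1}^n\lambda_k(f(x_k)-f^*)\le d_1(u)$. Lemma 2.1 with $h=f-f^*$ yields $f(z)\le f^*$.

(II) Proof of $T(z)=z$.

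By (I), we may take $y=z$ in (3.3). Together with (i), this gives $\lambda_{k+1}d_{k+1}(T(z))\le\lambda_kd_k(z)$, and so

$$\sum_{k=1}^n\lambda_kh_{T(z)}(x_k)\le\sum_{k=1}^n\bigl(\lambda_kd_k(T(z))-\lambda_{k+1}d_{k+1}(T(z))\bigr)\le\lambda_1d_1(T(z)).$$

Lemma 2.1 with $h=h_{T(z)}$ yields $\|z-T(z)\|^2\le0$. Thus $z\in S$.

(III) Proof of uniqueness.

Let $z'$ also be a weak cluster point of $(z_n)$. Then $z,z'\in S$, so $(d_k(z))$ and $(d_k(z'))$ are nonincreasing by (3.3). By symmetry, we may assume that $\lim_kd_k(z')\le\lim_kd_k(z)$. Given $\varepsilon>0$, we then have $h_{z'}(x_k)\le\varepsilon$ for all large $k$. Lemma 2.1 with $h=h_{z'}-\varepsilon$ yields $\|z-z'\|^2\le\varepsilon$. Hence $z'=z$. □

**Remark 3.3.** Theorem 3.2 of [7] has the same conclusions (a)–(c). It assumes (A2), (A3), (i), (ii) and the following conditions, which imply our remaining hypotheses.

- The function $f$ is convex and Fréchet differentiable, with hemicontinuous gradient. This gives (A1) and $g_n=\nabla f(x_n)$.
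- The sequence $(\nabla f(x_n))$ is bounded and $\sum_n\lambda_n^2<\infty$. This gives (iii).
- The inclusion $S\subset\bigcap_{n\ge n_0}\{x\in\mathrm{Fix}(T)\colon f(x)\le f(x_n)\}$ holds. Since $S\ne\emptyset$, this says exactly that $f(x_n)\ge f^*$ for all $n\ge n_0$.

**Remark 3.4.** Lemma 2.1 is Jensen's inequality passed to a weak limit, and Step (I) is the usual estimate for the averaged subgradient method. Adding the tail of a summable error series is a standard device for quasi-Fejér sequences; see [6] for such sequences. Telescoping a difference of squared distances, as in Step (II), comes from the proofs of Baillon's theorem (see [3] and [11, Section 5.3]), and a weighted version with error terms appears in [7]. Step (III) is Opial's argument [9] in the ergodic form of [3, 10]. Our contribution is the order of the steps, which makes (3.3) available at $y=z$ before $z$ is known to be a fixed point, so that the single estimate (3.2) suffices.

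## 4 Examples

**Example 4.1** (Orbits of a nonexpansive mapping). Let $T\colon H\to H$ be nonexpansive with a fixed point, and take $f=0$ and $\lambda_n=1$. Then $g_n=0$, and all hypotheses of Theorem 3.2 hold with $n_0=1$. Thus $\frac1n\sum_{k=0}^{n-1}T^k(x_1)$ converges weakly to a fixed point, which is Baillon's theorem [1] for mappings of $H$. These step sizes are excluded in [7] by the condition $\sum_n\lambda_n^2<\infty$.

**Example 4.2** (Projected subgradient steps). Let $T$ be the metric projection onto a closed convex set $C$ on which the continuous convex function $f$ attains its minimum. Since $x_n\in C$ for $n\ge2$, the hypothesis $f(x_n)\ge f^*$ holds automatically with $n_0=2$. Under (i)–(iii), the means $z_n^{(2)}$ converge weakly to a minimizer of $f$ over $C$. This is the case of Bruck's theorem [4] in which the operator is $\partial f$ and the step sizes are nonincreasing.

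**Example 4.3** (The roles of averaging and of Condition (i)). Let $H=\mathbb{R}$, $f=0$, $T(x)=-x$ and $x_1=1$, so that $S=\{0\}$ and $x_n=(-1)^{n-1}$. With $\lambda_n=1/n$, all hypotheses of Theorem 3.2 hold, yet $(x_n)$ diverges. Hence the averaging is needed.

Now let $\lambda_n=2/n$ for odd $n$ and $\lambda_n=1/n$ for even $n$. Only (i) fails. The odd and even weights up to index $n$ sum to $\log n+O(1)$ and $\frac12\log n+O(1)$, respectively, so $z_n^{(k)}\to1/3\notin S$ for every $k$. Hence Condition (i), which was used only in Step (II), cannot be omitted.
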